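# Weak Upper Semicontinuity of Subdifferentials at a Single Point Characterizes Asplund Spaces and the Radon–Nikodým Property

Claude

*Autonomous unpublished manuscript*

We show that every real Banach space which is not Asplund carries a Lipschitz convex function whose subdifferential is norm-to-weak Hausdorff upper semicontinuous at no point, and an equivalent norm whose duality mapping has this property at no point of the unit sphere. If a space fails the Radon–Nikodým property, the same happens on its dual for a conjugate function and for a dual norm. Both statements are characterizations, and neither needs separability. The pre-duality mapping behaves differently: in a space with the convex point of continuity property and a separable dual, it has this semicontinuity property on a dense set, for every equivalent norm.

2020 Mathematics Subject Classification: Primary 46B20, 46B22, 46G05; Secondary 46B03, 49N15, 54C60

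## 1. Introduction

Continuity properties of the duality mapping carry much information about a Banach space. One of the weakest is norm-to-weak upper semicontinuity, introduced by Giles, Gregory and Sims [14]. It holds at a point exactly when the corresponding face of the dual ball is weak* dense in the face of the third dual ball. Chakrabarty, Shunmugaraj and Zălinescu [6] extended this theory, and the theory of the pre-duality mapping due to Godefroy and Indumathi [16], to convex functions and their conjugates. These results describe what semicontinuity at a given point means. Our aim is to determine when such points must exist.

Contreras and Payá [9] proved that a space is Asplund if its duality mapping is norm-to-weak upper semicontinuous at *every* point; see [15] for subdifferentials and [10] for recent work. Much less is known if one asks for only one point. The obstacle is already visible for the stronger norm-to-norm property, which is equivalent to directional Fréchet differentiability (also called strong subdifferentiability). The norm of $\ell_1$ is nowhere Fréchet differentiable, yet it is directionally Fréchet differentiable at every finitely supported vector. The closest earlier result is due to Godefroy, Montesinos and Zizler [17]: a *separable* non-Asplund space has an equivalent norm which is directionally Fréchet differentiable only at the origin. The nonseparable case was left open there; a recent account of the subject is in [7].

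We prove the following for a nonzero real Banach space $X$. Upper semicontinuity is meant in the norm-to-weak Hausdorff sense recalled in Section 2.

- $X$ is Asplund if and only if, for every equivalent norm, the duality mapping of $X$ is upper semicontinuous at some point of the unit sphere (Theorem 6.2).
- $X$ has the Radon–Nikodým property (RNP) if and only if, for every equivalent norm on $X$, the duality mapping of $X^*$ is upper semicontinuous at some point of the unit sphere (Theorem 6.3).
- In the second statement one cannot use the pre-duality mapping instead. If $X$ has the convex point of continuity property and $X^*$ is separable, this mapping is always upper semicontinuous on a dense set (Corollary 6.4).

The versions for convex functions are Theorems 3.4, 5.1 and 5.2. The first statement settles the nonseparable case of the result of [17]. As far as we know it is new for separable spaces too, because excluding weak semicontinuity is a strictly stronger requirement (Example 3.5). A recent characterization of the RNP in a similar spirit, concerning points rather than faces, is given in [1].

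The main idea is to maximize over *pairs* of functionals, coupled by the product of two real parameters. As in optimal transport on the line [21, Ch. 2], the optimal pairs of parameters form a monotone subset of the plane. The top point of a compact monotone set is alone in its row or in its column. This produces an element of the bidual which detects a discontinuity, however large the subdifferential is.

## 2. Notation and preliminary results

Throughout, $X$ and $E$ are real Banach spaces; we write $E$ in statements that will be applied to both $X$ and $X^*$. The closed unit ball and the unit sphere of $E$ are $U_E$ and $S_E$. The value of $\xi\in E^*$ at $x\in E$ is $\langle x,\xi\rangle$. For a bounded set $A\subset X$, its weak* closure in $X^{**}$ is $\widetilde A$. We put $\operatorname{gap}(A,B):=\inf\{\|a-b\|\mid a\in A,\ b\in B\}$.

Weak* compact sets and their subsets always carry the relative weak* topology, while diameters refer to the norm. Taking the weak* closure does not change the diameter. A *convex combination* of sets $A_1,\dots,A_p$ is a set $\sum_i\lambda_iA_i$ with $\lambda_i>0$ and $\sum_i\lambda_i=1$.

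We write $\Gamma(E)$ for the proper lower semicontinuous (lsc) convex functions on $E$, $f^*$ for the conjugate of $f$, and $\iota_A$ for the function equal to $0$ on $A$ and to $\infty$ elsewhere. For $x\in\operatorname{dom}f$ and $\eta\ge0$,
$$\partial_\eta f(x):=\{\xi\in E^*\mid f(x)+f^*(\xi)\le\langle x,\xi\rangle+\eta\},\qquad \partial f(x):=\partial_0f(x).$$

Let $g:E\to\mathbb R$ be continuous and convex. We say that $\partial g$ is *weakly H-usc* (norm-to-weak Hausdorff upper semicontinuous) at $x$ if for every weak neighborhood $V$ of $0$ in $E^*$ there is $r>0$ such that $\partial g(y)\subset\partial g(x)+V$ whenever $\|y-x\|<r$. The function $g$ is *directionally Fréchet differentiable* at $x$ if $t^{-1}[g(x+tu)-g(x)]$ converges as $t\downarrow0$ uniformly for $u\in U_E$.

**Proposition 2.1** ([6, Th. 3.6, Props. 3.9 and 3.10]). *For $g$ and $x$ as above, the following assertions are equivalent:*

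(i) *$\partial g$ is weakly H-usc at $x$;*

(ii) *for every weak neighborhood $V$ of $0$ in $E^*$ there is $\eta>0$ with $\partial_\eta g(x)\subset\partial g(x)+V$;*

(iii) *$\partial g(x)$ is weak\* dense in $\partial g^{**}(x)\subset E^{***}$.*

*They hold if $g$ is directionally Fréchet differentiable at $x$.*

We measure the failure of these conditions by
$$\Delta_g(x):=\sup_{\Phi\in U_{E^{**}}}\Big[\inf_{\eta>0}\,\sup\Phi(\partial_\eta g(x))-\sup\Phi(\partial g(x))\Big]\ge0 .$$
By (ii), $\Delta_g(x)=0$ whenever $\partial g$ is weakly H-usc at $x$.

**Lemma 2.2.** *If $g,h:E\to\mathbb R$ are continuous and convex, then $\Delta_{g+h}\ge\Delta_g$.*

**Proof.** We have $\partial(g+h)(x)=\partial g(x)+\partial h(x)$ and $\partial_\eta(g+h)(x)\supset\partial_\eta g(x)+\partial h(x)$. In the resulting estimate the finite number $\sup\Phi(\partial h(x))$ cancels. □

We say that $g$ is of *bounded type* if
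$$g(x)=\max\{\langle x,\xi\rangle+c\mid(\xi,c)\in M\}\qquad(x\in E)\tag{1}$$
for some nonempty weak* compact convex set $M\subset E^*\times\mathbb R$. Such a function is convex and Lipschitz.

**Lemma 2.3.** (a) *If $g$ is given by* (1), *then $g^*(\xi)=-\sup\{c\mid(\xi,c)\in M\}$. Hence $\xi\in\partial_\eta g(x)$ if and only if $\langle x,\xi\rangle+c\ge g(x)-\eta$ for some $c$ with $(\xi,c)\in M$.*

(b) *Let $T$ be a nonempty compact Hausdorff space, $a:T\to E^*$ weak\* continuous and $c:T\to\mathbb R$ continuous. Then $g(x):=\max_{\tau\in T}[\langle x,a(\tau)\rangle+c(\tau)]$ is of bounded type. The set $\partial g(x)$ consists of the weak\* integrals $\int a\,d\mu$, where $\mu$ is a Radon probability measure carried by the set $T(x)$ of maximizers.*

(c) *Let $D\subset X$ be nonempty, bounded, closed and convex, let $\varphi:\widetilde D\to\mathbb R$ be convex and weak\* continuous, and put $f:=\varphi+\iota_D\in\Gamma(X)$. Then $f^*$ is of bounded type and*
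$$\partial_\eta f^*(x^*)=\{z\in\widetilde D\mid\langle x^*,z\rangle-\varphi(z)\ge f^*(x^*)-\eta\}.$$

**Proof.** The function $\xi\mapsto-\sup\{c\mid(\xi,c)\in M\}$ is proper, convex and weak* lsc, and its conjugate on $E$ is $g$. So (a) follows from the biconjugate theorem. For (b), apply (a) to the set of all pairs $(\int a\,d\mu,\int c\,d\mu)$ with $\mu$ a Radon probability measure on $T$. For (c), apply it to $M:=\{(z,c)\mid z\in\widetilde D,\ -\max\varphi\le c\le-\varphi(z)\}$. □

## 3. Points of semicontinuity for the subdifferential of a convex function

Let $m>0$. An *$m$-system* in $E^*$ consists of a weak* compact set $K\subset E^*$, a continuous function $\pi:K\to[0,1]$, and a partition of $K$ into two nonempty closed sets $K'$ and $K''$, such that:

- (S1) $\pi(K')\cap\pi(K'')=\emptyset$;
- (S2) every fibre $\pi^{-1}(t)$ has empty interior in $K$;
- (S3) for every $t\in\pi(K)$, some sequence in $mU_E$ converges pointwise on $K$ to the function $\chi_t$ which is $1$ on $\pi^{-1}(t)$ and $0$ elsewhere.

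The next result is the core of the paper.

**Proposition 3.1.** *Given an $m$-system in $E^*$, put*
$$g(x):=\max\big\{\tfrac12\langle x,k+l\rangle+\pi(k)\pi(l)\ \big|\ k\in K',\ l\in K''\big\}.\tag{2}$$
*Then $g$ is of bounded type and $\Delta_g(x)\ge1/(4m)$ for every $x\in E$.*

**Proof.** Lemma 2.3(b) applies with $T:=K'\times K''$. Fix $x\in E$ and consider the nonempty compact set
$$A:=\{(\pi(k),\pi(l))\mid(k,l)\in T(x)\}\subset\mathbb R^2 .$$
Let $(k_1,l_1),(k_2,l_2)\in T(x)$ have images $(s_1,t_1),(s_2,t_2)$. The sum of the values of the expression in (2) at these two pairs is at least the sum of its values at $(k_1,l_2)$ and $(k_2,l_1)$. The terms containing $x$ cancel, and we obtain
$$(s_1-s_2)(t_1-t_2)\ge0\qquad\forall\,(s_1,t_1),(s_2,t_2)\in A.\tag{3}$$

Choose $(s,t)\in A$ with $s+t$ maximal. Suppose that $A$ contains both a point $(s,t')$ with $t'\ne t$ and a point $(s',t)$ with $s'\ne s$. Then $t'<t$ and $s'<s$, so $(s-s')(t'-t)<0$, contrary to (3). The roles of $K'$ and $K''$ being symmetric, we may therefore assume that
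$$(k,l)\in T(x),\ \pi(k)=s\ \Longrightarrow\ \pi(l)=t.\tag{4}$$

By (S3), some sequence $(u_n)\subset2mU_E$ converges pointwise on $K$ to $\chi_s-\chi_t$. Let $\Phi\in2mU_{E^{**}}$ be a weak* cluster point of $(u_n)$. By (S1), $\chi_t$ vanishes on $K'$ and $\chi_s$ vanishes on $K''$. Thus
$$\Phi\big(\tfrac12(k+l)\big)=\lim_n\tfrac12\langle u_n,k+l\rangle=\tfrac12\big(\chi_s(k)-\chi_t(l)\big)\qquad\forall\,(k,l)\in T.\tag{5}$$
By (4), this number is nonpositive on $T(x)$. Every $\xi\in\partial g(x)$ is the integral of $\frac12(k+l)$ with respect to a probability measure on $T(x)$. Dominated convergence gives $\Phi(\xi)=\lim_n\langle u_n,\xi\rangle\le0$. Hence
$$\sup\Phi(\partial g(x))\le0 .$$

Now take $(k,l)\in T(x)$ with image $(s,t)$, and let $\eta>0$. The set
$$\big\{l'\in K''\ \big|\ \tfrac12\langle x,k+l'\rangle+\pi(k)\pi(l')>g(x)-\eta\big\}$$
is open in $K$ and contains $l$. By (S2), it contains a point $l'$ with $\pi(l')\ne t$. Then $\frac12(k+l')\in\partial_\eta g(x)$, and (5) shows that $\Phi$ takes the value $\frac12$ there. So $\sup\Phi(\partial_\eta g(x))\ge\frac12$ for all $\eta>0$. Dividing $\Phi$ by $2m$ gives the estimate. □

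To find $m$-systems we use a variant of Stegall's construction [20], which we include in the form needed later. Call a nonempty weak* compact set *$\varepsilon$-large* (where $\varepsilon>0$) if each of its nonempty open subsets has diameter at least $\varepsilon$.

**Lemma 3.2.** *Let $H\subset E^*$ be $\varepsilon$-large, let $V_1,\dots,V_p$ be nonempty open subsets of $H$, not necessarily distinct, and let $\theta>0$. There are nonempty open sets $O_i\subset H$ with $\overline{O_i}\subset V_i$, and vectors $x_i\in(4/\varepsilon)U_E$, such that*
$$|\langle x_i,\xi\rangle-\delta_{ij}|\le\theta\qquad\forall\,\xi\in\overline{O_j},\quad1\le i,j\le p .$$

**Proof.** Let $F\subset E^*$ be a finite-dimensional subspace and $V\subset H$ a nonempty open set. Then $V$ contains a point at distance greater than $\varepsilon/4$ from $F$. Indeed, otherwise the bounded set $V$ is covered by finitely many closed balls of radius $\varepsilon/3$. These are weak* closed, so one of them contains a nonempty open subset of $V$. This is impossible because $H$ is $\varepsilon$-large.

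Fix $i$. Pick $\xi_j\in V_j$ for $j\ne i$, let $F$ be their linear span, and pick $\xi_i\in V_i$ with $d(\xi_i,F)>\varepsilon/4$. This distance is the norm of the restriction of $\xi_i$ to $\bigcap_{j\ne i}\ker\xi_j$. Hence there is $x_i\in(4/\varepsilon)U_E$ with $\langle x_i,\xi_j\rangle=\delta_{ij}$ for all $j$. Replace each $V_j$ by an open neighborhood of $\xi_j$ whose closure lies in $V_j$ and on which $|\langle x_i,\cdot\rangle-\delta_{ij}|<\theta$. Doing this successively for $i=1,\dots,p$ proves the lemma. □

**Lemma 3.3.** *Let $H\subset E^*$ be $\varepsilon$-large, and let $Z\subset E^*$ satisfy the following condition:*

(R) *for every nonempty open $O\subset H$ and every $\theta>0$, some convex combination of nonempty open subsets of $O$ is contained in $Z+\theta U_{E^*}$.*

*Then there is a $(4/\varepsilon)$-system with $K\subset H$ such that*
$$\operatorname{gap}(Z,\operatorname{conv}W)=0\quad\text{for every nonempty open }W\subset K.\tag{6}$$

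Note that (R) always holds for $Z=E^*$.

**Proof.** We construct a finitely branching tree of finite sequences $s$, together with nonempty open sets $O_s\subset H$, starting from $O_\emptyset:=H$. Suppose level $n$ has been constructed. For each $s$ of length $n$, (R) gives nonempty open sets $V_{si}\subset O_s$ and a convex combination
$$\sum_{i=1}^{p(s)}\lambda_{si}V_{si}\subset Z+2^{-n}U_{E^*}.\tag{7}$$
Listing a set twice if necessary, we assume $p(s)\ge2$. The sequences $si$ form level $n+1$. Apply Lemma 3.2 to all the sets $V_{si}$ together, with $\theta=2^{-n-2}$, to obtain $O_{si}$ and $x_{si}$. Since $\theta<\frac12$, the sets $\overline{O_{si}}$ on this level are pairwise disjoint.

The space $\Omega$ of infinite branches is homeomorphic to the Cantor set, and we regard it as a subset of $[0,1]$. Let $\Omega_s$ be the set of branches through $s$, and put
$$L:=\bigcap_n\bigcup_{|s|=n}\overline{O_s}.$$
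For $\xi\in L$, let $\pi(\xi)$ be the unique branch $t$ such that $\xi\in\overline{O_{t|n}}$ for all $n$. The map $\pi:L\to\Omega$ is continuous, and it is onto by compactness. By Zorn's lemma there is a minimal closed set $K\subset L$ with $\pi(K)=\Omega$. Restrict $\pi$ to $K$ and put $K_s:=\pi^{-1}(\Omega_s)=K\cap\overline{O_s}$.

If $W\subset K$ is nonempty and open, then $\pi(K\setminus W)$ is a proper closed subset of $\Omega$. Therefore
$$W\supset K_s\quad\text{for nodes }s\text{ of arbitrarily large length.}\tag{8}$$
Since $\pi(K_s)=\Omega_s$ is infinite, (S2) follows. For $t\in\Omega$, the sequence $(x_{t|n})_{n\ge1}$ converges pointwise on $K$ to $\chi_t$, which gives (S3). Condition (S1) holds for $K':=K_{(1)}$ and $K'':=K\setminus K'$.

Finally, let $K_s\subset W$ with $|s|=n$, and pick $k_i\in K_{si}\subset V_{si}$. By (7), the point $\sum_i\lambda_{si}k_i\in\operatorname{conv}W$ is within $2^{-n}$ of $Z$. So (8) gives (6). □

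**Theorem 3.4.** *Let $X$ be a Banach space. The following assertions are equivalent:*

(i) *$X$ is an Asplund space;*

(ii) *every continuous convex function $f:X\to\mathbb R$ is directionally Fréchet differentiable at some point;*

(iii) *for every continuous convex function $f:X\to\mathbb R$, $\partial f$ is weakly H-usc at some point;*

(iv) *for every continuous convex function $f:X\to\mathbb R$ there is $x\in X$ such that $\partial f(x)$ is weak\* dense in $\partial f^{**}(x)$;*

(v) *$\inf_{x\in X}\Delta_f(x)=0$ for every function $f$ of bounded type on $X$.*

**Proof.** On an Asplund space every continuous convex function has points of Fréchet differentiability, so (i) ⇒ (ii). The implications (ii) ⇒ (iii) ⇔ (iv) ⇒ (v) follow from Proposition 2.1.

(v) ⇒ (i) If $X$ is not Asplund, then $X^*$ contains an $\varepsilon$-large set for some $\varepsilon>0$ (see [12, Section I.5]). Lemma 3.3 with $Z=X^*$ and Proposition 3.1 give a function $f$ of bounded type with $\Delta_f\ge\varepsilon/16$ on $X$. □

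The following example shows that a function can violate (ii) and still have many points as in (iii). It uses a Poulsen-type subset of $c_0$ of the kind studied by Argyros, Odell and Rosenthal [2].

**Example 3.5.** *There is a Lipschitz convex function $g$ on $\ell_1$ which is nowhere directionally Fréchet differentiable, although $\partial g$ is weakly H-usc on a dense set.*

Let $(e_n)$ be the unit vector basis of $c_0$. Put $v_1:=e_1$ and $v_n:=w_n+e_n$ for $n\ge2$, where $w_n\in\operatorname{conv}\{v_1,\dots,v_{n-1}\}$. Choose the $w_n$ so that each rational convex combination of the $v_i$ equals $w_n$ for infinitely many $n$. Let $D$ be the closed convex hull of the $v_n$. Put $\varphi(z):=\sum_n2^{-n}z(n)^2$ on $\widetilde D\subset\ell_\infty$, $f:=\varphi+\iota_D$ and $g:=f^*$.

By Lemma 2.3(c) and the strict convexity of $\varphi$, $g$ is Gâteaux differentiable everywhere. For $\eta>0$, each set $\partial_\eta g(y)$ contains a nonempty open subset of $\widetilde D$, hence two points of the form $w$ and $w+e_n$. So $g$ is nowhere Fréchet differentiable [6, Th. 3.8]. Being Gâteaux differentiable, it is nowhere directionally Fréchet differentiable.

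By the Brøndsted–Rockafellar theorem, $\nabla g(y)\in D$ for a dense set of $y$. Since $\nabla g$ is norm-to-weak* continuous, it suffices to show that a sequence $(z_k)\subset\widetilde D$ converging weak* to $x\in D$ converges weakly. By dominated convergence on $\beta\mathbb N$, we only need $\lim_{\mathcal U}z_k\to0$ for each free ultrafilter $\mathcal U$ on $\mathbb N$.

Suppose that $\lim_{\mathcal U}z_k>\gamma>0$ for infinitely many $k$, and let $v\ge0$ be the weak* limit of $(v_n)$ along $\mathcal U$. Induction on $m$ gives $v_m\ge v_m(n)v_n$ coordinatewise, and so $z\ge z(n)v_n$ for all $z\in\widetilde D$. Hence $z_k\ge\gamma v$ for these $k$. It follows that $x\ge\gamma v$, so $v\in c_0$.

Fix one such $k$. We can now choose inductively $n_1<n_2<\cdots$ with
$$z_k(n_j)>\gamma,\qquad v(n_j)<2^{-j},\qquad\sum_{i<j}v_{n_j}(n_i)<1 .$$
Then $\sum_jv_m(n_j)\le2$ for every $m$. This is immediate if $m=1$ or $m$ is one of the $n_j$, and otherwise follows by induction from $v_m(n_j)=w_m(n_j)$. The inequality extends to $\widetilde D$, which contradicts $z_k(n_j)>\gamma$ for all $j$.

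## 4. Auxiliary results

For conjugate functions we must also secure weak* lower semicontinuity. We distinguish two cases, according to whether small convex combinations of open sets exist. This is the distinction behind strong regularity [13], which Schachermayer [19] used in his work on the Krein–Milman property.

Let $C\subset X$ be nonempty, bounded, closed and convex. A *slice* of $\widetilde C$ is a nonempty set $\{z\in\widetilde C\mid\langle x^*,z\rangle>a\}$ with $x^*\in X^*$. Its intersection with $C$ is a slice of $C$. The first lemma is a form of well-known arguments of Namioka and Bourgain (see [5, 13]).

**Lemma 4.1.** *Let $H$ be the weak\* closure of the set of extreme points of $\widetilde C$, let $O\subset H$ be nonempty and open, and let $\theta>0$. There is a slice $S$ of $\widetilde C$ such that, for every nonempty open $W\subset S$, the set $W+\theta U_{X^{**}}$ contains a convex combination of nonempty open subsets of $O$.*

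*Consequently, if all slices of $C$ have diameter at least $\varepsilon>0$, then $H$ is $\varepsilon$-large.*

**Proof.** The set $O$ contains an extreme point of $\widetilde C$. By Milman's theorem, this point is not in the weak* closed convex hull of $H\setminus O$. So there are $x^*\in X^*$ and $a<b:=\max_{\widetilde C}x^*$ with $x^*\le a$ on $H\setminus O$. Choose $\gamma\in(0,1)$ with $\gamma\operatorname{diam}C\le\theta$, and put
$$S:=\{z\in\widetilde C\mid\langle x^*,z\rangle>b-\gamma(b-a)\}.$$

Let $W\subset S$ be nonempty and open. By the Krein–Milman theorem, $W$ contains a convex combination $z=\sum_i\mu_ih_i$ of points of $H$. Choose open neighborhoods $O_i$ of $h_i$ in $H$ with $\sum_i\mu_iO_i\subset W$, and with $O_i\subset O$ for $i\in I:=\{i\mid h_i\in O\}$. Put $\beta:=\sum_{i\notin I}\mu_i$. Since $\langle x^*,z\rangle\le b-\beta(b-a)$, we have $\beta<\gamma$. For
$$u\in\sum_{i\in I}\frac{\mu_i}{1-\beta}\,O_i,$$
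the point $(1-\beta)u+\sum_{i\notin I}\mu_ih_i$ lies in $W$ and is within $\beta\operatorname{diam}C\le\theta$ of $u$. This proves the first assertion.

In particular, every nonempty open subset of $S$ meets the weak* compact set $\overline{\operatorname{conv}}^{w^*}O+\theta U_{X^{**}}$, which therefore contains $S$. If all slices of $C$ have diameter at least $\varepsilon$, then $\varepsilon\le\operatorname{diam}S\le\operatorname{diam}O+2\theta$. Since $\theta$ is arbitrary, $\operatorname{diam}O\ge\varepsilon$. □

The next lemma treats the case without small combinations. Strictly convex perturbations were used by Deville, Godefroy, Hare and Zizler [11] to exclude Fréchet differentiability. To exclude weak semicontinuity we add a category argument.

**Lemma 4.2.** *Let $C$ be separable, $S$ a slice of $\widetilde C$ and $\rho>0$. Assume that every convex combination of nonempty open subsets of $S$ has diameter greater than $\rho$. Then there is $f\in\Gamma(X)$ with $\operatorname{dom}f\subset C$ such that $f^*$ is of bounded type and $\Delta_{f^*}\ge\rho/2$ on $X^*$.*

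**Proof.** Let $D$ be the norm closure of $S\cap C$. Then $\widetilde D$ is the weak* closure of $S$. Choose a separable closed subspace $Y\subset X^*$ such that the weak* lsc seminorm $\|z\|_Y:=\sup\{\langle y,z\rangle\mid y\in U_Y\}$ on $X^{**}$ agrees with the norm on the linear span of $C$.

If $W_i$ are nonempty open subsets of $\widetilde D$, then $W_i\cap S$ is nonempty and open in $S$, and $W_i\cap S\cap C$ is dense in it. So any convex combination of the sets $W_i\cap S\cap C$ has diameter greater than $\rho$. Consequently,
$$\text{every convex combination of nonempty open subsets of }\widetilde D\text{ has }\|\cdot\|_Y\text{-diameter}>\rho.\tag{9}$$

Let $(y_n)$ be dense in $U_Y$. Put $\varphi(z):=\sum_n2^{-n}\langle y_n,z\rangle^2$ and $f:=\varphi+\iota_D$, so that Lemma 2.3(c) applies. Fix $x^*\in X^*$ and $z_0\in\partial f^*(x^*)$. By the strict convexity of $t\mapsto t^2$, every element of $\partial f^*(x^*)$ agrees with $z_0$ on $Y$. The sets
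$$G_n:=\{z\in\widetilde D\mid\langle x^*,z\rangle-\varphi(z)>f^*(x^*)-1/n\}\qquad(n\ge1)$$
are nonempty and open in $\widetilde D$, and $\overline{G_n}\subset\partial_{1/n}f^*(x^*)$.

Consider the compact space $P:=\prod_n\overline{G_n}$. For each finitely supported sequence $(\lambda_n)$ of nonnegative rationals with sum $1$, the set
$$\Big\{(z_n)\in P\ \Big|\ \Big\|\sum_n\lambda_nz_n-z_0\Big\|_Y>\rho/2\Big\}$$
is open. It is dense by (9), because every nonempty open subset of $\overline{G_n}$ contains a nonempty open subset of $\widetilde D$. Baire's theorem gives $(z_n)_{n\ge1}\in P$ such that $\|z-z_0\|_Y\ge\rho/2$ for all $z\in\operatorname{conv}\{z_n\mid n\ge1\}$.

By separation in $Y^*$, there is $\Psi\in U_{Y^{**}}$ with $\Psi((z_n-z_0)|_Y)\ge\rho/2$ for all $n$. Define $\Phi\in U_{X^{***}}$ by $\Phi(z):=\Psi(z|_Y)$. Then $\Phi$ equals $\Phi(z_0)$ on $\partial f^*(x^*)$, whereas $\sup\Phi(\partial_{1/n}f^*(x^*))\ge\Phi(z_0)+\rho/2$ for every $n$. □

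In the other case we shall use the function (2).

**Lemma 4.3.** *If an $m$-system in $X^{**}$ satisfies* (6) *with $Z=X$, then the function $g$ defined on $X^*$ by* (2) *is weak\* lsc.*

**Proof.** The sublevel sets of $g$ are convex. By the Krein–Šmulian theorem, it suffices to consider a net $(x_\alpha^*)\subset rU_{X^*}$ converging weak* to $x^*$. Let $\theta>0$. Choose nonempty open sets $W'\subset K'$ and $W''\subset K''$ such that
$$\tfrac12\langle x^*,k+l\rangle+\pi(k)\pi(l)>g(x^*)-\theta\qquad\forall\,(k,l)\in W'\times W''.$$
By (6), there are convex combinations $z'=\sum_i\lambda_ik_i$ of points of $W'$ and $z''=\sum_j\mu_jl_j$ of points of $W''$, both within $\theta$ of $X$. The affine function
$$h(y^*):=\tfrac12\langle y^*,z'+z''\rangle+\sum_{i,j}\lambda_i\mu_j\pi(k_i)\pi(l_j)$$
is a convex combination of functions appearing in (2). Thus $h\le g$ and $h(x^*)>g(x^*)-\theta$. Since $\frac12(z'+z'')$ is within $\theta$ of $X$,
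$$\liminf_\alpha g(x_\alpha^*)\ge\liminf_\alpha h(x_\alpha^*)\ge h(x^*)-2r\theta\ge g(x^*)-(2r+1)\theta .$$
Now let $\theta\downarrow0$. □

Our last auxiliary result serves for the pre-duality mapping. A *point of continuity* of $C$ is a point having relative weak neighborhoods of arbitrarily small diameter. The space $X$ has the *convex point of continuity property* (CPCP) if every nonempty bounded closed convex set has such a point. Equivalently, every nonempty bounded convex set has nonempty relatively weakly open subsets of arbitrarily small diameter. In that case the points of continuity of $C$ are weakly dense in $C$ (see [13]). The second formulation, applied to the projection of a set on $X$, shows that $X\times\mathbb R$ inherits the CPCP.

Borwein, Jiménez-Sevilla and Moreno [3] showed that the CPCP excludes antiproximinal norms, which is a statement about common support functionals of two sets. We need a countable version of this idea.

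**Lemma 4.4.** *Let $X$ have the CPCP, and let $C_j\subset X$ $(j\ge1)$ be nonempty, bounded, closed and convex. The functionals which attain their supremum on every $C_j$ form a dense cone in $X^*$.*

**Proof.** We may assume that $\dim X=\infty$ and, after scaling, that $C_j\subset2^{-j}U_X$. Fix $x_0^*\in S_{X^*}$ and $r\in(0,1)$, and put
$$P:=\{v\in X\mid\langle v,x_0^*\rangle+r\|v\|\le0\},\qquad C_0:=\{v\in P\mid\langle v,x_0^*\rangle\ge-1\}.$$
The closure $C$ of $\sum_{j\ge0}C_j$ is bounded and convex, and has nonempty interior. By compactness, $\widetilde C=\sum_{j\ge0}\widetilde{C_j}$. Take a point of continuity $x$ of $C$ with $\langle x,x_0^*\rangle>\sup_Cx_0^*-1$, and write $x=\sum_jz_j$ with $z_j\in\widetilde{C_j}$.

The point $x$ also has weak* neighborhoods of arbitrarily small diameter in $\widetilde C$. If a net $(v_\alpha)\subset C_j$ converges weak* to $z_j$, then $x-z_j+v_\alpha\in\widetilde C$ converges weak* to $x$, hence in norm. So $z_j\in C_j$.

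Since $\dim X=\infty$, $x$ is a boundary point of $C$. Some $x^*\ne0$ therefore attains its supremum on $C$ at $x$, and hence on each $C_j$ at $z_j$. The choice of $x$ gives $\langle z_0,x_0^*\rangle>-1$. Thus $z_0$ is a local, and so a global, maximizer of $x^*$ on the convex cone $P$. It follows that $x^*\le0$ on $P$. By the bipolar theorem, $x^*$ belongs to the weak* closed cone $[0,\infty)\cdot(x_0^*+rU_{X^*})$. So a positive multiple of $x^*$ is within $r$ of $x_0^*$. □

## 5. Points of semicontinuity for the subdifferential of the conjugate function

If $f\in\Gamma(X)$ has bounded domain, then $f$ is bounded below, and $f^*$ is finite and Lipschitz on $X^*$. The counterpart of Theorem 3.4 reads as follows.

**Theorem 5.1.** *Let $X$ be a Banach space. The following assertions, in which $f$ ranges over the functions in $\Gamma(X)$ with bounded domain, are equivalent:*

(i) *$X$ has the RNP;*

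(ii) *every $f^*$ is directionally Fréchet differentiable at some point;*

(iii) *every $\partial f^*$ is weakly H-usc at some point;*

(iv) *for every $f$ there is $x^*\in X^*$ such that $\partial f^*(x^*)$ is weak\* dense in $\partial f^{***}(x^*)$;*

(v) *$\inf_{x^*\in X^*}\Delta_{f^*}(x^*)=0$ whenever $f^*$ is of bounded type.*

**Proof.** If $X$ has the RNP, every continuous weak* lsc convex function on $X^*$ is Fréchet differentiable on a dense set (Collier [8]). This gives (i) ⇒ (ii). Proposition 2.1 gives (ii) ⇒ (iii) ⇔ (iv) ⇒ (v).

(v) ⇒ (i) Suppose that $X$ fails the RNP. Then there are $\varepsilon>0$ and a nonempty separable bounded closed convex set $C\subset X$ all of whose slices have diameter at least $\varepsilon$ (see [5]). If some slice of $\widetilde C$ satisfies the hypothesis of Lemma 4.2 for some $\rho>0$, that lemma contradicts (v).

Otherwise, in every slice of $\widetilde C$ there are convex combinations of nonempty open subsets with arbitrarily small diameter. The set $H$ of Lemma 4.1 is $\varepsilon$-large, and we check that it satisfies (R) with $Z=X$.

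Given $O$ and $\theta$, take the slice $S$ from Lemma 4.1. Choose a convex combination $\sum_j\lambda_jW_j$ of nonempty open subsets of $S$ with diameter at most $\theta$. Each $W_j$ meets $C$, so this combination lies in $X+\theta U_{X^{**}}$. Each set $W_j+\theta U_{X^{**}}$ contains a convex combination $A_j$ of nonempty open subsets of $O$. Then $\sum_j\lambda_jA_j$ is again such a combination, and it lies in $X+2\theta U_{X^{**}}$. This proves (R).

Lemma 3.3 and Proposition 3.1, with $E=X^*$, now give a function $g$ of bounded type with $\Delta_g\ge\varepsilon/16$. By Lemma 4.3, $g$ is weak* lsc. So $g=f^*$ for $f:=g^*|_X\in\Gamma(X)$, and $\operatorname{dom}f\subset X\cap\widetilde C=C$. This contradicts (v). □

We turn to the multifunction $x^*\mapsto X\cap\partial f^*(x^*)$, for which weak H-upper semicontinuity is defined using weak neighborhoods of $0$ in $X$. For $x^*\in\operatorname{int}(\operatorname{dom}f^*)$, this property is equivalent to
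$$\partial f^*(x^*)=\overline{X\cap\partial f^*(x^*)}^{\,w^*}\tag{10}$$
by [6, Props. 5.1 and 5.2]. It holds whenever $\partial f^*$ is weakly H-usc at $x^*$ [6, Th. 5.7]. In turn, (10) implies
$$d(y,X\cap\partial f^*(x^*))=d(y,\partial f^*(x^*))\qquad\forall\,y\in X,\tag{11}$$
which is equivalent to the Wijsman convergence of $X\cap\partial_\eta f^*(x^*)$ to $X\cap\partial f^*(x^*)$ as $\eta\downarrow0$ [6, Th. 5.21]. Points with these two properties can be guaranteed without the RNP.

**Theorem 5.2.** *Let $X$ be a separable Banach space with the CPCP, and let $f\in\Gamma(X)$. Then* (11) *holds on a dense subset of $\operatorname{int}(\operatorname{dom}f^*)$. If $X^*$ is separable, the same is true of* (10).

**Proof.** Fix a countable dense set $X_0\subset X$ and a countable set $N\subset X^*$, taken dense if $X^*$ is separable. Consider the countable family of sets
$$B=\{x\in X\mid\|x-y\|\le a,\ \langle x,y_i^*\rangle\le a_i\ (1\le i\le k)\},\tag{12}$$
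where $k\ge0$, $y\in X_0$, $y_i^*\in N$ and $a,a_i\in\mathbb Q$. The sets $\{(x,t)\mid x\in B,\ f(x)\le t\le n\}$, $n\in\mathbb N$, are bounded, closed and convex in $X\times\mathbb R$. By Lemma 4.4, for a dense set of $x^*\in X^*$ the functional $(x^*,-1)$ attains its supremum on all of them that are nonempty.

Fix such an $x^*$ in $\operatorname{int}(\operatorname{dom}f^*)$. If $B$ meets $\operatorname{dom}f$, then $f$ is bounded above along a maximizing sequence for $x^*-f$ on $B\cap\operatorname{dom}f$. Hence $x^*-f$ attains its supremum on $B$.

Suppose that $z\in\partial f^*(x^*)$ satisfies all the inequalities in (12) strictly. By [6, Lem. 4.5], for every $\eta>0$ and every weak* neighborhood $V$ of $z$ there is $x\in X\cap V\cap\partial_\eta f^*(x^*)$ with $\|x-y\|<a$. Therefore $\sup_B(x^*-f)=f^*(x^*)$. This supremum is attained, so $B\cap\partial f^*(x^*)\ne\emptyset$.

Taking $k=0$ gives (11) for $y\in X_0$, and then for all $y$ by continuity. If $N$ is dense in $X^*$, it determines the weak* topology on bounded subsets of $X^{**}$, and we obtain (10). □

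## 6. The duality and pre-duality mappings

The *duality mapping* of a norm is the restriction of its subdifferential to the unit sphere. The *pre-duality mapping* assigns to $x^*\in S_{X^*}$ the face $\{x\in U_X\mid\langle x,x^*\rangle=1\}$. The subdifferential of a norm is constant on open rays from the origin, so semicontinuity at a point of the sphere is unaffected by this restriction. The uniform lower bounds obtained above allow us to pass from convex functions to norms.

**Proposition 6.1.** *Let $g$ be of bounded type on $(E,\|\cdot\|)$ with $\inf_E\Delta_g>0$. There is a continuous seminorm $q$ on $E$ such that, for every $\gamma>0$, the subdifferential of the equivalent norm $\|\cdot\|+\gamma q$ is weakly H-usc at no nonzero point. If $E=X^*$ with its dual norm and $g$ is weak\* lsc, then $\|\cdot\|+\gamma q$ is a dual norm.*

**Proof.** Let $\Delta_g\ge\delta>0$, and put $\kappa:=\delta/4$. For $\lambda>0$ and $a\in\mathbb R$, the $\eta$-subdifferential of $\lambda(g(\cdot/\lambda)+a)$ at $x$ is $\partial_{\eta/\lambda}g(x/\lambda)$. Replacing $g$ by this function therefore preserves the bound $\Delta_g\ge\delta$, and it replaces each $(\xi,c)\in M$ in (1) by $(\xi,\lambda(c+a))$. So we may assume that $M\subset E^*\times[0,\kappa]$. Put
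$$p(x):=\max\{\langle x,\xi\rangle+c\|x\|\mid(\xi,c)\in M\}.$$
This is the support function of the weak* compact convex set
$$Q:=\{\xi+c\zeta\mid(\xi,c)\in M,\ \zeta\in U_{E^*}\}.$$
Hence $\partial_\eta p(x)=\{\omega\in Q\mid\langle x,\omega\rangle\ge p(x)-\eta\}$.

Let $x\in S_E$, so that $p(x)=g(x)$. If $\xi+c\zeta\in\partial p(x)$ with $(\xi,c)\in M$ and $\zeta\in U_{E^*}$, then $\langle x,\xi\rangle+c\ge g(x)$, and so $\xi\in\partial g(x)$. Conversely, let $\xi\in\partial_\eta g(x)$. Take $c$ as in Lemma 2.3(a) and $\zeta\in U_{E^*}$ with $\langle x,\zeta\rangle=1$. Then $\xi+c\zeta\in\partial_\eta p(x)$. Thus
$$\partial p(x)\subset\partial g(x)+\kappa U_{E^*},\qquad\partial_\eta g(x)\subset\partial_\eta p(x)+\kappa U_{E^*}.$$
These inclusions give $\Delta_p(x)\ge\delta-2\kappa=\delta/2$. By homogeneity, the same bound holds for all $x\ne0$.

Put $q(x):=p(x)+p(-x)$. This is a continuous seminorm, and Lemma 2.2 gives $\Delta_{\|\cdot\|+\gamma q}(x)\ge\gamma\delta/2$ for $x\ne0$.

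Finally, let $E=X^*$ and let $g$ be weak* lsc. Then $g=f^*$ with $f:=g^*|_X$, and $-\kappa\le f\le0$ on $\operatorname{dom}f$ by Lemma 2.3(a). Since $p(x^*)=\|x^*\|\,g(x^*/\|x^*\|)$ for $x^*\ne0$, we have
$$p(x^*)=\sup\{\langle x,x^*\rangle-f(x)\|x^*\|\mid x\in\operatorname{dom}f\}\qquad\forall\,x^*\in X^*.$$
So $p$ is weak* lsc. The equivalent norm $\|\cdot\|+\gamma q$ is then weak* lsc too, and hence is a dual norm. □

**Theorem 6.2.** *Let $X\ne\{0\}$ be a Banach space. The following assertions are equivalent:*

(i) *$X$ is an Asplund space;*

(ii) *every equivalent norm on $X$ is directionally Fréchet differentiable at some nonzero point;*

(iii) *the duality mapping of every equivalent norm on $X$ is weakly H-usc at some point of its unit sphere.*

*If they fail, every equivalent norm is a limit, uniformly on bounded sets, of equivalent norms whose duality mappings are nowhere weakly H-usc.*

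**Proof.** On an Asplund space every equivalent norm is Fréchet differentiable on a dense set. With Proposition 2.1, this gives (i) ⇒ (ii) ⇒ (iii). If $X$ is not Asplund, equip it with any equivalent norm and take a function violating Theorem 3.4(v). Proposition 6.1, with $\gamma$ arbitrarily small, shows that (iii) fails and proves the last assertion. □

**Theorem 6.3.** *Let $X\ne\{0\}$ be a Banach space. The following assertions are equivalent:*

(i) *$X$ has the RNP;*

(ii) *every equivalent dual norm on $X^*$ is directionally Fréchet differentiable at some nonzero point;*

(iii) *the duality mapping of every equivalent dual norm on $X^*$ is weakly H-usc at some point of its unit sphere.*

*If they fail, every equivalent dual norm is a limit, uniformly on bounded sets, of equivalent dual norms whose duality mappings are nowhere weakly H-usc.*

**Proof.** Collier's theorem [8] and Proposition 2.1 give (i) ⇒ (ii) ⇒ (iii). If $X$ fails the RNP, equip it with any equivalent norm and apply Proposition 6.1 to a conjugate function violating Theorem 5.1(v). □

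For separable $X$, the implication (ii) ⇒ (i) of Theorem 6.2 is [17, Th. 1]. Taking $f=\iota_{U_X}$ in Theorem 5.2 and using homogeneity, we obtain the contrasting statement for the pre-duality mapping.

**Corollary 6.4.** *Let $X$ be a separable Banach space with the CPCP, equipped with any equivalent norm. For a dense set of $x^*\in S_{X^*}$, the slices $\{x\in U_X\mid\langle x,x^*\rangle\ge1-\eta\}$ converge in the sense of Wijsman, as $\eta\downarrow0$, to the face determined by $x^*$. If $X^*$ is separable, the pre-duality mapping is weakly H-usc on a dense subset of $S_{X^*}$.*

The predual of the James tree space has a separable dual and the CPCP, but fails the RNP (see [4, 13]). By Theorem 6.3 and Corollary 6.4, it has an equivalent norm whose pre-duality mapping is weakly H-usc on a dense set, while the duality mapping of the dual norm is weakly H-usc nowhere. Thus Theorems 5.1 and 6.3 become false if semicontinuity of $\partial f^*$ is replaced by (10) or (11).

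The CPCP cannot simply be omitted from the last assertion of Corollary 6.4. Morris [18] constructed an equivalent strictly convex norm on $c_0$ for which no point of the unit sphere is extreme in the bidual ball. If (10) held for this norm at some $x^*$ of norm one, the face of the bidual ball determined by $x^*$ would be a single point of $c_0$, and that point would be extreme.
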